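\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hor}{\mathrm{h}}
\newcommand{\ver}{\mathrm{v}}

\title{The Exact Price of Continuity in Planar\\
Time-Varying Optimal Transport Coverage Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
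\maketitle

\begin{abstract}
In optimal transport coverage control, $N$ agents of equal weight seek to minimize their Wasserstein distance from an evolving density. On a line they can follow the global minimizer, whereas in higher dimensions the known guarantees concern first-order conditions. This paper determines how close to the global minimum continuously moving agents can stay. On every planar convex body and for every $N\ge2$, the best achievable peak ratio between the squared Wasserstein error and its instantaneous minimum is exactly $1+\cos^2(\pi/2N)$, in the worst case over positive targets that move at bounded speed. The lower bound applies to all continuous trajectories, even if the target is smooth, periodic and known in advance. A causal, collision-free, centralized controller, which uses global minimizers at sampling times, approaches the bound as its speed limit grows. In dimensions $d\ge3$ the ratio lies between the planar value and $2-1/(2N^2)$. We also construct targets for which the existing exact-tracking law remains nonsingular, has zero residuals, and has an arbitrarily large ratio.
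\end{abstract}

\section{Introduction}
Coverage control places a team of mobile agents so that it represents a spatial density well, as required in monitoring, surveillance and formation tasks. The Voronoi formulation of Cort\'es et al.~\cite{cortes} was extended to time-varying densities by Lee et al.~\cite{lee}. Inoue et al.~\cite{inoue} gave each agent the same share of the mass, which turns coverage into semi-discrete optimal transport (OT). Napolitano and di Bernardo~\cite{ndb} recently posed the time-varying OT problem, in which the Wasserstein distance is to be minimized at every instant. Their centralized controller drives the first-order residuals to zero as long as a sensitivity matrix is invertible. In one dimension they show that this amounts to tracking the global minimizer.

In higher dimensions the cost is nonconvex. It has critical points of high energy~\cite{mss}, and non-minimizing ones already for two agents in a square~\cite{ggz}. In the Voronoi setting, bifurcations of critical points are a recognized obstacle to tracking~\cite{keene}. These facts expose weaknesses of particular control laws, but they do not quantify what the best law could achieve.

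The corresponding question in computational geometry is the topological stability ratio of Meulemans et al.~\cite{msvw}. The closest result that we know is due to van der Hoog et al.~\cite{hoog}. For covering moving points with $k$ continuously moving disks of least maximum radius, they prove that the ratio lies between $2\cos(\pi/2k)$ and $2$, and they determine it for $k=2$. Our lower bound uses their instance, a regular polygon whose vertices merge in alternating pairs. The analysis is different, because the OT cost is an average and the agents may split mass. On the OT side, the closest result is the sharp inequality $\W^2\le4Z_2$ of Bo{\l}botowski and Bouchitt\'e~\cite{bb} between the Wasserstein and Zolotarev distances, which extends a one-dimensional inequality of Rio. That inequality corresponds to the limit $N\to\infty$ of our estimate. To obtain the exact ratio we find its best constant for $N$-point uniform measures in the plane.

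This paper computes the \emph{price of continuity} of OT coverage, namely the smallest factor within which continuous trajectories can keep the squared error from its minimum, in the worst case over targets. For $N\ge2$ agents, the contributions are: (i) a lower bound of
\begin{equation}\label{eq:kappa}
\kappa_N:=1+\cos^2\frac{\pi}{2N}
\end{equation}
in every dimension $d\ge2$; (ii) a bound on the distance between any two critical configurations, with the best constant in the plane; (iii) a centralized controller, based on sampled global minimizers, which shows that $\kappa_N$ is exact if $d=2$ or $N\le3$, and that the price is at most $2-1/(2N^2)$ in general; and (iv) an example, on a ball in dimension $d\ge2$, showing that the centralized law of~\cite{ndb} has no finite guarantee. For instance, $\kappa_2=3/2$, $\kappa_3=7/4$ and $\kappa_8\approx1.962$. The exact value for $d\ge3$ and $N\ge4$ is not determined here.

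Sec.~\ref{sec:background} fixes the notation and recalls the tools. Sec.~\ref{sec:problem} defines the price of continuity, and Sec.~\ref{sec:price} proves the bounds. Sec.~\ref{sec:comparison} compares them with exact tracking, and Sec.~\ref{sec:conclusions} lists what remains open.

\section{Background}\label{sec:background}
Vectors are bold, and $|\cdot|$ is the Euclidean norm on $\R^d$. A configuration $\p=(\p_1,\dots,\p_N)$ has norm $\|\p\|^2:=\frac1N\sum_i|\p_i|^2$ and empirical measure $\mu_\p:=\frac1N\sum_i\delta_{\p_i}$. We write $\W$ for the $2$-Wasserstein distance with cost $|\x-\y|^2$. The factor $\frac12$ used in~\cite{inoue,ndb} does not affect any ratio. Inside $\W$, a configuration stands for its empirical measure. All measures have finite second moments.

\subsection{Semi-discrete Optimal Transport}
A \emph{balanced splitting} of a probability measure $\nu$ is a decomposition $\nu=\frac1N\sum_i\nu_i$ into probability measures. Its \emph{barycenters} and its \emph{variance} are
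\[
\p_i=\int\x\,\de\nu_i,\qquad V=\frac1N\sum_{i=1}^N\int|\x-\p_i|^2\,\de\nu_i .
\]
For any configuration $\p'$, sending $\nu_i$ to $\p_i'$ gives
\begin{equation}\label{eq:pyth}
\W^2(\p',\nu)\le\frac1N\sum_{i=1}^N\int|\x-\p'_i|^2\,\de\nu_i=V+\|\p'-\p\|^2 .
\end{equation}
A configuration $\p$ is \emph{critical} for $\nu$ if it consists of the barycenters of a balanced splitting with $V=\W^2(\p,\nu)$. If $\nu$ has a positive $C^1$ density on a convex body $\Omega$, then $\W(\cdot,\nu)$ has global minimizers. Each of them is critical and consists of distinct points of $\Omega$~\cite[Prop.~2.5 and its proof]{ggz}.

For two configurations, Birkhoff's theorem gives
\[
\W^2(\p,\q)=\min_\sigma\frac1N\sum_{i=1}^N|\p_i-\q_{\sigma(i)}|^2,
\]
where $\sigma$ ranges over permutations, which we call matchings. The \emph{optimality graph} $G(\p,\q)$ is the bipartite graph on the $2N$ labeled points whose edges are the pairs used by some optimal matching. Distinct vertices may have the same position.

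By linear programming duality there are numbers $u_i,w_j$ with $\p_i\cdot\q_j\le u_i+w_j$ for all $i,j$, and with equality on the edges of $G$. The convex function $\varphi(\x):=\max_j(\x\cdot\q_j-w_j)$ has the following standard properties~\cite{villani}.
\begin{itemize}
\item[(P1)] A matching $\sigma$ is optimal if and only if $\q_{\sigma(i)}\in\partial\varphi(\p_i)$ for all $i$. In particular, every perfect matching of $G$ is optimal.
\item[(P2)] If $\y\in\partial\varphi(\x)$ and $\y'\in\partial\varphi(\x')$, then $(\x-\x')\cdot(\y-\y')\ge0$.
\item[(P3)] If $\partial\varphi(\x)\cap\partial\varphi(\x')$ is nonempty, then it equals $\partial\varphi(\x'')$ for every $\x''$ strictly between $\x$ and $\x'$.
\end{itemize}
Property (P3) holds because $\varphi$ is then affine on $[\x,\x']$, so an affine minorant touches $\varphi$ at $\x''$ if and only if it does so at both ends.

\subsection{Coverage Control}
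Given weights $\phi_1,\dots,\phi_N$, the $i$th Laguerre cell is the part of $\Omega$ where $\frac12|\x-\p_j|^2-\phi_j$ is smallest for $j=i$. Let $a_i$ and $\bb_i$ be its mass and barycenter under the target density $\bar\rho$. The first-order conditions are $\p_i=\bb_i$ and $a_i=1/N$, and they imply that $\p$ is critical.

Set $\phi_N=0$, and let $\boldsymbol\phi$ and $\mathbf a$ collect the first $N-1$ weights and masses. The centralized law of~\cite[Thm.~1]{ndb} is
\begin{equation}\label{eq:tvot}
\mathbf M\begin{bmatrix}\dot\p\\ \dot{\boldsymbol\phi}\end{bmatrix}
=\begin{bmatrix}-K_x(\p-\bb)+\partial_t\bb\\ -K_\phi(\mathbf a-\mathbf 1/N)-\partial_t\mathbf a\end{bmatrix},
\qquad
\mathbf M:=\begin{bmatrix}\mathbf I-\bS_{pb}&-\bS_{\phi b}\\ \bS_{pa}&\bS_{\phi a}\end{bmatrix},
\end{equation}
with gains $K_x,K_\phi>0$. Here $\partial_t$ is taken with the cells frozen, and the blocks $\bS$ are the sensitivities of $\bb$ and $\mathbf a$ to $\p$ and $\boldsymbol\phi$. Their entries are sums of integrals over the facets $\Gamma_{ij}$ between cells. Each integrand is $\bar\rho/|\p_i-\p_j|$ times a polynomial in $\x$, $\p$, $\bb$ and the $1/a_i$. In particular, $\bS_{\phi a}$ is the Laplacian of the cell adjacency graph with weights $\int_{\Gamma_{ij}}\bar\rho/|\p_i-\p_j|$, with its last row and column removed.

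\section{Modeling and Problem Statement}\label{sec:problem}
Let $\Omega\subset\R^d$ be a convex body, that is, a compact convex set with nonempty interior. The target $\bar\mu_t$ has density $\bar\rho(\x,t)$ on $\Omega$, and $N\ge2$ agents obey $\dot\p_i=\mathbf u_i$ in $\R^d$.

\begin{assumption}\label{ass:target}
The density $\bar\rho$ is positive and $C^1$ on $\Omega\times[0,\infty)$, and there is $v>0$ such that $\W(\bar\mu_t,\bar\mu_s)\le v|t-s|$ for all $s,t\ge0$.
\end{assumption}

The optimal error and the performance ratio of a trajectory are
\begin{equation}\label{eq:ratio}
E(t):=\min_\q\W(\q,\bar\mu_t),\qquad R(t):=\frac{\W^2(\p(t),\bar\mu_t)}{E(t)^2}.
\end{equation}
The function $E$ is positive and $v$-Lipschitz. The problem posed in~\cite{ndb} is to achieve $R(t)=1$ at all times. We measure how nearly this can be done by the \emph{price of continuity}
\begin{equation}\label{eq:price}
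\mathcal K(N,\Omega):=\sup_{\bar\rho}\ \inf_{\p(\cdot)}\ \limsup_{t\to\infty}R(t),
\end{equation}
where $\bar\rho$ satisfies Assumption~\ref{ass:target} and $\p(\cdot)$ is any continuous trajectory.

\begin{remark}
Definition~\eqref{eq:price} favors the agents. They may choose their initial positions, know the future, communicate freely and move at any speed, and transients are ignored. A lower bound on $\mathcal K$ therefore applies to every control law. Our upper bound holds for all $t\ge0$ and is obtained by a causal law.
\end{remark}

\section{The Price of Continuity}\label{sec:price}
We first construct a target that forces every trajectory across a fixed hypersurface on which the cost is high. We then show that two critical configurations cannot be far apart, and use this to steer the agents between successive minimizers.

\subsection{Lower bound}
Let $d\ge2$, identify the first two coordinates with $\mathbb C$, and put $\theta:=\pi/N$. For $\alpha\in[0,\theta]$ define
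\begin{equation}\label{eq:nu}
\nu_\alpha:=\frac1{2N}\sum_{j=0}^{N-1}\Big(\delta_{e^{\ii(2j\theta-\alpha)}}+\delta_{e^{\ii(2j\theta+\alpha)}}\Big),
\qquad \beta:=\min\{\alpha,\theta-\alpha\}.
\end{equation}
As $\alpha$ increases, each vertex of a regular $N$-gon splits in two, and the halves merge again with their other neighbors. Let $\hat p_i\in\mathbb C$ be the projection of $\p_i$, and set
\[
\Pi(\p):=\operatorname{Re}\prod_{i=1}^N\hat p_i .
\]
This function is continuous and does not depend on the labeling of the agents.

\begin{lemma}[Barrier]\label{lem:wall}
We have $\min_\p\W^2(\p,\nu_\alpha)=\sin^2\beta$. If $\Pi(\p)=0$, then
\[
\W^2(\p,\nu_\alpha)\ge1-\cos^2\beta\,\cos^2(\theta/2).
\]
\end{lemma}

\begin{proof}
Duplicate each agent and apply Birkhoff's theorem. This gives an optimal plan that assigns two of the $2N$ labeled atoms to each agent. If $\m_i$ is the midpoint of the atoms of agent $i$, then
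\begin{equation}\label{eq:pairs}
\W^2(\p,\nu_\alpha)=\frac1N\sum_i\big(1-|\m_i|^2+|\p_i-\m_i|^2\big).
\end{equation}
Any two atoms are at angular distance at least $2\beta$, so $|\m_i|\le\cos\beta$ and the cost is at least $\sin^2\beta$. Equality is attained by pairing nearest neighbors and placing the agents at the midpoints.

The midpoint of $e^{\ii\omega}$ and $e^{\ii\omega'}$ is a real multiple of $e^{\ii(\omega+\omega')/2}$, and the $2N$ angles in~\eqref{eq:nu} add up to $2(N-1)\pi$. Hence the complex product $\prod_i\m_i$ is real, whatever the pairing.

Suppose that $\Pi(\p)=0$. Let $\omega_i$ be the smaller of $\pi/2$ and the unsigned angle between $\hat p_i$ and $\m_i$, with $\omega_i:=\pi/2$ if either vector vanishes. If all $\omega_i<\pi/2$, then $\prod_i(\hat p_i/\m_i)$ is nonzero and purely imaginary. Thus $\sum_i\omega_i\ge\pi/2$ in every case. Since $|\p_i-\m_i|\ge|\m_i|\sin\omega_i$, equation~\eqref{eq:pairs} yields
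\[
\W^2(\p,\nu_\alpha)\ge1-\cos^2\beta\cdot\frac1N\sum_i\cos^2\omega_i .
\]
To bound the last sum from above, we may decrease the $\omega_i$ until they add up to $\pi/2$. On this simplex, the identity
\[
\cos^2\omega_i+\cos^2\omega_j=1+\cos(\omega_i+\omega_j)\cos(\omega_i-\omega_j)
\]
shows that replacing two angles by their average does not decrease the sum. The maximizer of least Euclidean norm therefore has all angles equal to $\theta/2$, which proves the claim.
\end{proof}

The ratio $R$ is invariant under translations and dilations, so we may assume that $\Omega$ contains the ball of radius $2$ about the origin. For $0<\zeta<1$, let $\chi_\zeta$ be a smooth radial probability density supported in the ball of radius $\zeta$. For $0\le\gamma<\theta/2$ define
\begin{equation}\label{eq:target}
\bar\rho(\cdot,t):=(1-\zeta)\,\chi_\zeta*\nu_{\alpha(t)}+\frac{\zeta}{\operatorname{vol}\Omega},
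\qquad \alpha(t):=\gamma+(\theta-2\gamma)\sin^2t .
\end{equation}
This density is smooth, positive and $\pi$-periodic. It satisfies Assumption~\ref{ass:target}, because its bumps translate at bounded speed. Moreover,
\begin{equation}\label{eq:eta}
\W(\bar\mu_t,\nu_{\alpha(t)})\le\eta:=\big(\zeta^2+\zeta\,(\operatorname{diam}\Omega)^2\big)^{1/2}.
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$, $N\ge2$ and $\varepsilon>0$. On every convex body $\Omega\subset\R^d$ there is a smooth periodic target satisfying Assumption~\ref{ass:target} such that every continuous trajectory has $R(t)\ge\kappa_N-\varepsilon$ at some time in each successive period.
\end{theorem}

\begin{proof}
Take~\eqref{eq:target} with $\gamma=0$. By periodicity it suffices to treat an arbitrary continuous trajectory on $[0,\pi/2]$. We may assume that $R<2$ at both endpoints. There $\beta=0$, so $E\le\eta$, and hence
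\[
\W(\p(0),\nu_0)\le3\eta,\qquad \W(\p(\pi/2),\nu_\theta)\le3\eta .
\]
The measure $\nu_0$ is the empirical measure of the $N$th roots of unity, for which $\Pi=(-1)^{N-1}$. The measure $\nu_\theta$ is its rotation by $\pi/N$, for which $\Pi=(-1)^N$. If $\eta$ is small enough, depending only on $N$, then $\Pi(\p(0))$ and $\Pi(\p(\pi/2))$ have opposite signs. Thus $\Pi(\p(t))=0$ at some intermediate time $t$.

At that time put $s:=\sin(\theta/2)$ and
\[
B^2:=1-\cos^2\beta\cos^2(\theta/2)=s^2+\cos^2(\theta/2)\sin^2\beta .
\]
Then $B\ge s$, and $B^2\ge\kappa_N\sin^2\beta$ because $\beta\le\theta/2$. For $\eta<s$, Lemma~\ref{lem:wall} and~\eqref{eq:eta} give
\[
\sqrt{R(t)}\ge\frac{B-\eta}{B/\sqrt{\kappa_N}+\eta}\ge\frac{s-\eta}{s/\sqrt{\kappa_N}+\eta}.
\]
The right-hand side tends to $\sqrt{\kappa_N}$ as $\zeta\to0$.
\end{proof}

\begin{remark}
Rescaling time does not affect the proof, so the target may move arbitrarily slowly. The theorem concerns the peaks of $R$ and not its time average. The ratio $\max\bar\rho/\min\bar\rho$ of the example grows as $\varepsilon\to0$.
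\end{remark}

\subsection{Distance between critical configurations}
In $\nu_{\theta/2}$ there are two minimizers, and the barrier comes from the distance between them. We now prove that, relative to the cost, no planar target separates its critical configurations by more. For $N\ge1$ define
\begin{equation}\label{eq:lambda}
\lambda_{N,d}:=\begin{cases}2\sin^2(\pi/2N)&\text{if }d\le2\text{ or }N\le3,\\ N^{-2}&\text{otherwise.}\end{cases}
\end{equation}
This quantity is nonincreasing in $N$.

The first lemma is the only place where planarity is used. It selects two extremal optimal matchings, in the spirit of the highest and lowest tilings of Thurston~\cite{thurston}. For $\x\in\R^2$, write $x^\hor$ and $x^\ver$ for its horizontal and vertical coordinates, and let $\x\wedge\y:=x^\hor y^\ver-x^\ver y^\hor$. An edge \emph{crosses} a line if its endpoints lie on opposite sides of it.

\begin{lemma}[Two matchings suffice]\label{lem:planar}
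Let $\p,\q\in(\R^2)^N$. Among the optimal matchings, let $\sigma_+$ maximize and $\sigma_-$ minimize
\[
A(\sigma):=\sum_i\p_i\wedge\q_{\sigma(i)} .
\]
If a line avoids the $2N$ points and is crossed by an edge of $G(\p,\q)$, then it is crossed by an edge of $\sigma_+$ or of $\sigma_-$.
\end{lemma}

\begin{proof}
Suppose that neither matching crosses the line. An isometry of the plane changes $A$ by an additive constant and possibly a sign, so at most it exchanges $\sigma_+$ and $\sigma_-$. We may therefore take the line to be $\{x^\hor=0\}$, and we may reflect in it. We shall find an optimal matching with $A>A(\sigma_+)$.

\emph{Step 1: top edges.} Write an edge of $G$ as $(\x,\y)$, where $\x$ is a point of $\p$ and $\y$ is a point of $\q$. A crossing edge is \emph{rightward} if $\y$ is on the left and $\x$ is on the right, and \emph{leftward} otherwise. If $(\x,\y)$ is rightward and $(\tilde\x,\tilde\y)$ is leftward, then $(x^\hor-\tilde x^\hor)(y^\hor-\tilde y^\hor)<0$. By (P2),
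\begin{equation}\label{eq:order}
(x^\ver-\tilde x^\ver)(y^\ver-\tilde y^\ver)>0 .
\end{equation}
Call a rightward edge $(\x,\y)$ a \emph{top} edge if $y^\ver>\tilde y^\ver$ for every leftward edge $(\tilde\x,\tilde\y)$. By~\eqref{eq:order}, it is equivalent to require $x^\ver>\tilde x^\ver$ for every leftward edge. Hence a crossing edge with the same $\x$, or the same $\y$, as a top edge is itself a top edge. Choose a crossing edge with the largest $y^\ver$, and reflect if necessary so that it is rightward. By~\eqref{eq:order} it is a top edge.

\emph{Step 2: a shortest cycle.} Relabel $\q$ so that $\sigma_+$ is the identity. Then $\p_i$ and $\q_i$ lie on the same side, and we call the index $i$ left or right accordingly. For $i\ne j$, draw an arc $i\to j$ if $\q_i\in\partial\varphi(\p_j)$. By (P1), reassigning $\q_i$ to $\p_j$ along the arcs of a directed cycle gives an optimal matching. Thus each arc of a directed cycle corresponds to an edge $(\p_j,\q_i)$ of $G$. Conversely, the cycle decomposition of an optimal permutation shows that every crossing edge of $G$ arises in this way.

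Among the directed cycles that contain a top edge, choose a shortest one. Number it $1\to2\to\dots\to k\to1$ so that $k\to1$ is a top edge. Then $k$ is left and $1$ is right. With $\p_{k+1}:=\p_1$, the reassignment changes $A$ by
\begin{equation}\label{eq:DA}
\Delta A=\sum_{i=1}^k(p^\hor_{i+1}-p^\hor_i)\,q_i^\ver-\sum_{i=1}^k(p^\ver_{i+1}-p^\ver_i)\,q_i^\hor .
\end{equation}
It remains to prove that $\Delta A>0$.

If $k=2$, then $(\p_1,\q_2)$ is a top edge and $(\p_2,\q_1)$ is leftward. Both coordinates of $\p_1-\p_2$ are positive, while $\q_2-\q_1$ has a negative horizontal and a positive vertical coordinate. Hence $\Delta A=(\p_1-\p_2)\wedge(\q_2-\q_1)>0$. From now on let $k\ge3$.

\emph{Step 3: the polygon $\p_1\cdots\p_k$ is simple.} By minimality,
\begin{equation}\label{eq:nochord}
\text{there is no arc } i\to j\text{ with }1\le i\text{ and }i+2\le j\le k .
\end{equation}
Consecutive vertices are distinct. Indeed, $\p_k$ and $\p_1$ are on opposite sides. If $\p_i=\p_{i+1}$ with $2\le i<k$, the arc $i-1\to i+1$ violates~\eqref{eq:nochord}. If $\p_1=\p_2$, then $2\to\dots\to k\to2$ is a shorter cycle with a top edge.

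Consider the half-open sides $s_i:=[\p_i,\p_{i+1})$. The vector $\q_i$ is a subgradient at both ends of $s_i$, so (P3) gives
\begin{equation}\label{eq:side}
\q_i\in\partial\varphi(\x)\subset\partial\varphi(\p_i)\qquad\text{for all }\x\in s_i .
\end{equation}
Suppose that $\x\in s_i\cap s_j$ with $i<j$. By~\eqref{eq:side}, both $i\to j$ and $j\to i$ are arcs, so $j=i+1$ by~\eqref{eq:nochord}. Since $\x\ne\p_{i+1}$, the point $\x$ is interior to $s_j$, and (P3) gives $\q_i\in\partial\varphi(\p_{j+1})$. By~\eqref{eq:nochord} this forces $j=k$. Hence $k-1\to1$ and $k\to k-1$ are arcs. If $k-1$ is left, then $1\to\dots\to k-1\to1$ is a shorter cycle with the top edge $(\p_1,\q_{k-1})$. If $k-1$ is right, then $k\to k-1\to k$ is a shorter cycle with the top edge $(\p_{k-1},\q_k)$. Both are impossible, so the sides $s_i$ are pairwise disjoint.

\emph{Step 4: the sign of $\Delta A$.} By~\eqref{eq:side} and (P2), if a vertical line meets $s_i$ above $s_j$, then $q_i^\ver\ge q_j^\ver$. The side $s_i$ crosses $\{x^\hor=0\}$ from left to right exactly when $(\p_{i+1},\q_i)$ is rightward, and from right to left exactly when it is leftward. Since $(\p_1,\q_k)$ is a top edge, every crossing from right to left lies below that of $s_k$. The highest crossing therefore goes from left to right, so the simple polygon is oriented clockwise.

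Take a vertical line $\{x^\hor=\tau\}$ that avoids the vertices. From top to bottom, the sides that it meets point alternately right and left. Let $\psi(\tau)$ be the alternating sum of their values $q_i^\ver$ in this order. These values are nonincreasing and even in number, so $\psi\ge0$. At $\tau=0$, consecutive values are distinct by~\eqref{eq:order}, so $\psi$ is a positive constant near $0$. The first sum in~\eqref{eq:DA} equals $\int\psi(\tau)\,\de\tau$ and is therefore positive.

Similarly, from right to left along a horizontal line, the sides point alternately down and up, and their values $q_i^\hor$ are nonincreasing. The second sum in~\eqref{eq:DA} is therefore nonpositive. Thus $\Delta A>0$, which contradicts the choice of $\sigma_+$.
\end{proof}

The next lemma uses two known results. The first is the discrete Wirtinger inequality, which is the spectral gap of the $n$-cycle. For points $\y_1,\dots,\y_n$ with mean $\bar\y$, and with $\y_{n+1}:=\y_1$,
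\begin{equation}\label{eq:wirt}
\sum_{k=1}^n|\y_{k+1}-\y_k|^2\ge4\sin^2\frac\pi n\,\sum_{k=1}^n|\y_k-\bar\y|^2 .
\end{equation}
The second is a theorem of Little~\cite{little,lp}. In a connected graph in which every edge belongs to a perfect matching, any two edges lie on an even cycle whose removal, with its vertices, leaves a graph with a perfect matching.

\begin{lemma}[Spread of a connected optimality graph]\label{lem:poincare}
Let $N\ge1$ and $\p,\q\in(\R^d)^N$, and let $\cc$ be the mean of the $2N$ points. If $G(\p,\q)$ is connected, then
\[
\frac1N\sum_{i=1}^N\big(|\p_i-\cc|^2+|\q_i-\cc|^2\big)\le\frac{\W^2(\p,\q)}{\lambda_{N,d}} .
\]
\end{lemma}

\begin{proof}
For $N=1$ equality holds, so let $N\ge2$. Put $n:=2N$ and $w:=\W(\p,\q)$. The squared edge lengths of any two optimal matchings add up to $2Nw^2$.

\emph{Case $d\le2$.} Embed the line in the plane if $d=1$. Let $H$ be the $2$-regular multigraph formed by $\sigma_+$ and $\sigma_-$. Fix a coordinate, number the vertices so that its values are $y_1\le\dots\le y_n$, and put $g_k:=y_{k+1}-y_k$. Let $H_k$ be the set of edges of $H$ between $\{1,\dots,k\}$ and its complement.

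If $g_k>0$, then $H_k$ is nonempty, by the connectedness of $G$ and Lemma~\ref{lem:planar}. Its size is even because $H$ is $2$-regular, so $|H_k|\ge2$. The symmetric difference of $H_k$ and $H_{k+1}$ consists of the two edges at vertex $k+1$. Hence $|H_k\cap H_{k+1}|\ge1$ whenever $g_kg_{k+1}>0$. It follows that
\begin{align*}
\sum_{\{i,j\}\in H}(y_i-y_j)^2=\sum_{k,l}|H_k\cap H_l|\,g_kg_l
&\ge2\sum_{k=1}^{n-1}g_k^2+2\sum_{k=1}^{n-2}g_kg_{k+1}\\
&=g_1^2+\sum_{k=1}^{n-2}(g_k+g_{k+1})^2+g_{n-1}^2 .
\end{align*}
The last expression is the sum of the squared increments of $y$ along the cycle $1,3,\dots,n-1,n,n-2,\dots,2$. Applying~\eqref{eq:wirt} and adding over the two coordinates, we obtain
\begin{equation}\label{eq:spread}
2Nw^2\ge4\sin^2\frac{\pi}{2N}\sum_i\big(|\p_i-\cc|^2+|\q_i-\cc|^2\big).
\end{equation}

\emph{Case $N\in\{2,3\}$.} Relabel so that the identity is optimal. Since $G$ is connected, either an $N$-cycle is optimal, or $N=3$ and two different transpositions are optimal. In both cases two optimal matchings form a single cycle through all $2N$ vertices, and~\eqref{eq:wirt} again gives~\eqref{eq:spread}.

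\emph{General case.} By Little's theorem, any two vertices lie on a cycle that is covered by two perfect matchings of $G$. These are optimal by (P1). The cycle has at most $2N$ edges, so by Cauchy--Schwarz its Euclidean length is at most $2Nw$. Any two vertices are thus within distance $Nw$. The sum of the squared distances to $\cc$ equals $1/n$ times the sum of the squared distances over unordered pairs, and hence is at most $N^3w^2$.
\end{proof}

We next show that two configurations can always be pushed apart at a definite rate. Pairs $\z=(\p,\q)$ carry the norm $\|\z\|^2:=\|\p\|^2+\|\q\|^2$, and $\W(\z):=\W(\p,\q)$.

\begin{lemma}[Separation rate]\label{lem:push}
If $\W(\z)>0$ and $r\ge0$, there is a pair $\z'$ with $\|\z'-\z\|\le r$ and $\W(\z')\ge\W(\z)+r\sqrt{\lambda_{N,d}}$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_{N,d}$, and let $r>0$ and $0<s<\sqrt\lambda$. Let $\z'$ maximize $\W(\z')-s\|\z'-\z\|$ over the closed ball of radius $r$ about $\z$. Then $\W(\z')\ge\W(\z)>0$.

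Every optimal matching of $\z'$ matches each connected component of $G(\z')$ within itself. Its restriction to a component is optimal for that component, and every optimal matching of the component is such a restriction. So Lemma~\ref{lem:poincare} applies to each component. Let $\boldsymbol\xi$ assign to each of the $2N$ points its offset from the mean of its component. Summing over the components and using the monotonicity of~\eqref{eq:lambda} gives
\[
\|\boldsymbol\xi\|\le\W(\z')/\sqrt\lambda .
\]
Passing from $\z'$ to $\z'+\tau\boldsymbol\xi$ multiplies the length of every edge of $G(\z')$ by $1+\tau$. For small $\tau>0$, the finitely many non-optimal matchings remain non-optimal. Hence $\W(\z'+\tau\boldsymbol\xi)=(1+\tau)\W(\z')$, and the objective increases by at least $\tau\W(\z')(1-s/\sqrt\lambda)>0$.

The maximizer must therefore lie on the boundary of the ball, which gives $\W(\z')\ge\W(\z)+sr$. Letting $s\to\sqrt\lambda$ and using compactness completes the proof.
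\end{proof}

\begin{theorem}[Distance between barycenters]\label{thm:distance}
Let $N\ge2$. Let $\p$ and $\q$ be the barycenters of balanced splittings of probability measures $\nu$ and $\nu'$ on $\R^d$, with variances $V$ and $V'$. Then
\begin{equation}\label{eq:distance}
\W(\p,\q)\le\W(\nu,\nu')+\sqrt{(2-\lambda_{N,d})(V+V')} .
\end{equation}
For $d=2$, equality holds for two global minimizers of $\nu=\nu'=\nu_{\theta/2}$.
\end{theorem}

\begin{proof}
We may assume that $\W(\p,\q)>0$. Write $\lambda=\lambda_{N,d}$, $D:=\W(\nu,\nu')$ and $S:=V+V'$. Let $(X,X')$ be an optimal coupling of $\nu$ and $\nu'$. By the gluing lemma there are uniform random labels $I,J$ such that $X$ has law $\nu_i$ given $I=i$, and $X'$ has law $\nu_j'$ given $J=j$.

For $r\ge0$, take $(\p',\q')$ from Lemma~\ref{lem:push}. The pair $(\p'_I,\q'_J)$ couples $\mu_{\p'}$ and $\mu_{\q'}$. The triangle inequality in $L^2$ and the identity in~\eqref{eq:pyth} give
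\begin{align*}
\W(\p,\q)+r\sqrt\lambda\le\W(\p',\q')
&\le\sqrt{V+\|\p'-\p\|^2}+D+\sqrt{V'+\|\q'-\q\|^2}\\
&\le D+\sqrt{2(S+r^2)} .
\end{align*}
The choice $r^2=\lambda S/(2-\lambda)$ yields~\eqref{eq:distance}.

The two nearest-neighbor pairings of $\nu_{\theta/2}$ have $V=V'=\sin^2(\theta/2)$, so their barycenters are global minimizers by Lemma~\ref{lem:wall}. These are regular $N$-gons of radius $\cos(\theta/2)$ that differ by a rotation through $\theta$. Their distance is $2\cos(\theta/2)\sin(\theta/2)$, which equals the right-hand side of~\eqref{eq:distance}.
\end{proof}

Theorem~\ref{thm:distance} sharpens the inequality of~\cite{bb} for empirical measures. The Zolotarev distance $Z_2(\mu,\mu')$ is the supremum of $\int f\,\de(\mu'-\mu)$ over functions $f$ with $1$-Lipschitz gradient.

\begin{corollary}\label{cor:zolotarev}
If $N\ge2$ and $\p,\q\in(\R^2)^N$ have the same mean, then
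\[
\W^2(\p,\q)\le4\cos^2\frac{\pi}{2N}\;Z_2(\mu_\p,\mu_\q),
\]
and the constant is optimal for every $N$.
\end{corollary}

\begin{proof}
By the duality stated in~\cite[Thm.~2.3]{bb}, $Z_2(\mu_\p,\mu_\q)$ is the minimum of $\frac12\mathbb E\big(|X-Y|^2+|X-Y'|^2\big)$ over all $(X,Y,Y')$ with $Y\sim\mu_\p$, $Y'\sim\mu_\q$, $\mathbb E[X\mid Y]=Y$ and $\mathbb E[X\mid Y']=Y'$. Equivalently, it is the minimum of $\frac12(V+V')$ over pairs of balanced splittings of a common measure with barycenters $\p$ and $\q$. Both claims now follow from Theorem~\ref{thm:distance}.
\end{proof}

\subsection{A sampled controller}
Fix $0<h\le1/6$, and define sampling times by
\[
t_0:=0,\qquad t_{k+1}:=t_k+hE(t_k)/v .
\]
They tend to infinity because $E$ is continuous and positive. At time $t_k$, compute a global minimizer $\q^{(k)}$ for $\bar\mu_{t_k}$. For $k\ge1$, label it so that $\|\q^{(k)}-\q^{(k-1)}\|=\W(\q^{(k-1)},\q^{(k)})$. Starting from $\p(0)=\q^{(-1)}:=\q^{(0)}$, apply
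\begin{equation}\label{eq:control}
\mathbf u(t)=\frac{\q^{(k)}-\q^{(k-1)}}{t_{k+1}-t_k},\qquad t_k\le t<t_{k+1}.
\end{equation}
This law uses only $v$ and the past of the target.

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass:target}, the agents driven by~\eqref{eq:control} stay in $\Omega$ and never collide. For all $t\ge0$, their root-mean-square speed and their performance ratio satisfy
\[
\|\mathbf u(t)\|\le\frac{3v}{h},\qquad
R(t)\le\Big(2-\frac{\lambda_{N,d}}2\Big)\Big(\frac{1+5h}{1-3h}\Big)^2 .
\]
\end{theorem}

\begin{proof}
On $[t_k,t_{k+1}]$ the configuration moves along the segment from $\q^{(k-1)}$ to $\q^{(k)}$, so the agents stay in $\Omega$. For $i\ne j$, the vectors $\q^{(k-1)}_i-\q^{(k-1)}_j$ and $\q^{(k)}_i-\q^{(k)}_j$ are nonzero, and their inner product is nonnegative by (P1) and (P2). No convex combination of them vanishes, so there are no collisions.

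On $[t_0,t_1]$ the agents are at rest and $\sqrt{R}\le(1+h)/(1-h)$, which suffices. Let $k\ge1$, and put $\bar\kappa:=2-\lambda_{N,d}/2$, $e:=E(t_{k-1})$ and $w:=\|\q^{(k)}-\q^{(k-1)}\|$. The two sampled targets are within distance $he$, so $|E(t_k)-e|\le he$. Global minimizers are critical, so Theorem~\ref{thm:distance} gives
\begin{equation}\label{eq:step}
w\le he+2\sqrt{\bar\kappa-1}\,(1+h)e\le(2+3h)e .
\end{equation}
Since $t_{k+1}-t_k\ge h(1-h)e/v$ and $h\le1/6$, the speed bound follows.

For $t\in[t_k,t_{k+1}]$, we have $\|\p(t)-\q^{(j)}\|\le w/2$ for some $j\in\{k-1,k\}$. By~\eqref{eq:pyth} and the first inequality in~\eqref{eq:step},
\[
\W(\p(t),\bar\mu_{t_j})\le\sqrt{(1+h)^2e^2+w^2/4}\le\sqrt{\bar\kappa}\,(1+h)e+he/2 .
\]
Moreover, $v(t-t_{k-1})\le he+h(1+h)e\le3he$. Therefore $\W(\p(t),\bar\mu_t)\le\sqrt{\bar\kappa}\,(1+5h)e$ and $E(t)\ge(1-3h)e$, as required.
\end{proof}

\begin{remark}
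The law~\eqref{eq:control} solves a nonconvex problem globally at each sampling time. It shows what continuous motion permits, and we make no claim about its computational cost.
\end{remark}

\begin{theorem}[Price of continuity]\label{thm:main}
Let $N\ge2$, and let $\Omega\subset\R^d$ be a convex body.
\begin{itemize}
\item[(a)] If $d=2$, or if $d\ge3$ and $N\le3$, then $\mathcal K(N,\Omega)=1+\cos^2(\pi/2N)$.
\item[(b)] For every $d\ge2$,
\[
2-\frac{\pi^2}{4N^2}\le1+\cos^2\frac\pi{2N}\le\mathcal K(N,\Omega)\le2-\frac1{2N^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} gives $\mathcal K\ge\kappa_N=2-\sin^2(\pi/2N)$. Letting $h\to0$ in Theorem~\ref{thm:upper} gives $\mathcal K\le2-\lambda_{N,d}/2$. The two bounds coincide in case (a), and $\lambda_{N,d}\ge N^{-2}$ in all cases.
\end{proof}

For $d=1$, the quantile barycenters of~\cite[Thm.~2]{ndb} form a continuous trajectory of global minimizers, so $\mathcal K=1$. Theorem~\ref{thm:main} shows that this global guarantee extends to no higher dimension, for any $N\ge2$ and any controller.

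\section{Comparison with Exact Tracking}\label{sec:comparison}
A ratio below $2$ is thus always achievable. The family~\eqref{eq:target} also shows that tracking the first-order conditions achieves no finite ratio. Critical points of high cost were already known for static targets~\cite{mss}. Here the closed loop~\eqref{eq:tvot} reaches one from a nearly optimal start, without any singularity or change of tessellation.

\begin{theorem}[Zero residuals and large cost]\label{thm:tracking}
Let $d\ge2$, $N\ge2$, $\varepsilon>0$ and $C>1$, and let $\Omega$ be a ball. There are a smooth $\pi$-periodic target satisfying Assumption~\ref{ass:target} and a $\pi$-periodic collision-free trajectory that solves~\eqref{eq:tvot} for all gains, with the following properties. The Laguerre cells are constant, $\mathbf M$ is always invertible, both residuals vanish identically, and
\[
R(0)\le1+\varepsilon,\qquad R(\pi/2)\ge C .
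\]
\end{theorem}

\begin{proof}
Let $\Omega$ have radius $2$ and center $0$. Take~\eqref{eq:target} with $0<\gamma<\theta/2$ and $\zeta<\sin\gamma$. For $j=1,\dots,N$, let $\Omega_j$ be the wedge of points of $\Omega$ whose planar argument is within $\theta$ of $2j\theta$. The atoms $e^{\ii(2j\theta\pm\alpha(t))}$ are at distance at least $\sin\gamma$ from the flat faces of $\Omega_j$. Each wedge therefore contains two whole bumps, and $\bar\rho=\zeta/\operatorname{vol}\Omega$ on all facets.

By symmetry, $\Omega_j$ has mass $1/N$ and barycenter
\[
\p_j(t):=\varrho(t)\,e^{2\ii j\theta},\qquad \varrho(t)=(1-\zeta)\cos\alpha(t)+\zeta\varrho_0,
\]
where $\varrho_0>0$ is the distance from the origin to the centroid of a wedge. For fixed $\gamma$, the radius $\varrho(t)$ lies in a compact subset of $(0,\infty)$ that does not depend on $\zeta$. With $\boldsymbol\phi=0$, the Laguerre cells of $\p(t)$ are exactly the wedges, so both residuals vanish. The facets do not move, which gives $\bS_{pa}\dot\p=0$ and $\bS_{pb}\dot\p=0$. Also $\partial_t\mathbf a=0$ and $\partial_t\bb=\dot\p$. Hence $(\p(t),0)$ solves~\eqref{eq:tvot}.

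Because of the value of $\bar\rho$ on the facets, each sensitivity block has the form $\bS=\zeta\,\widetilde\bS(\varrho)$, where $\widetilde\bS$ is continuous and independent of $\zeta$. Dividing the second block row of $\mathbf M$ by $\zeta$ gives
\[
\begin{bmatrix}\mathbf I&0\\ \widetilde\bS_{pa}(\varrho)&\widetilde\bS_{\phi a}(\varrho)\end{bmatrix}+O(\zeta),
\]
uniformly in $t$. The block $\widetilde\bS_{\phi a}(\varrho)$ is a reduced Laplacian of a connected graph with positive weights, so it is invertible. By compactness, $\mathbf M$ is invertible at all times once $\zeta$ is small.

Voronoi cells of equal mass define an optimal plan, so $\W^2(\p(t),\bar\mu_t)\to\sin^2\alpha(t)$ as $\zeta\to0$. By Lemma~\ref{lem:wall} and~\eqref{eq:eta}, both $E(0)$ and $E(\pi/2)$ tend to $\sin\gamma$. Thus
\[
R(0)\to1,\qquad R(\pi/2)\to\frac{\sin^2(\theta-\gamma)}{\sin^2\gamma}.
\]
Choose first $\gamma$ and then $\zeta$ sufficiently small.
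\end{proof}

On the same target, the law~\eqref{eq:control} with small $h$ keeps $R<2$ at all times.

\section{Conclusions}\label{sec:conclusions}
This paper determined how far the global guarantee of one-dimensional OT coverage can be extended. In the plane, continuous motion costs exactly a factor $1+\cos^2(\pi/2N)$ in the worst-case peak squared error. In every dimension $d\ge2$ the factor is $2-\Theta(N^{-2})$, with constants independent of $d$. Vanishing residuals alone give no bound on it.

We do not know whether the planar value remains exact for $d\ge3$ and $N\ge4$. This would follow if Lemma~\ref{lem:poincare} held with the constant $2\sin^2(\pi/2N)$ in all dimensions, since the rest of the argument is dimension-free. It also remains open whether a decentralized law, or a computationally efficient one, can approach the bound.

\begin{thebibliography}{99}

\bibitem{bb}
K.~Bo{\l}botowski and G.~Bouchitt\'e.
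Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$.
arXiv:2511.00232, 2025.

\bibitem{cortes}
J.~Cort\'es, S.~Mart\'inez, T.~Karatas, and F.~Bullo.
Coverage control for mobile sensing networks.
\emph{IEEE Transactions on Robotics and Automation}, 20(2):243--255, 2004.

\bibitem{ggz}
R.~Gu, G.~Guo, and K.~S. Zhang.
Semi-discrete quadratic Wasserstein energy and state-dependent Langevin exploration.
arXiv:2609.03405, 2026.

\bibitem{hoog}
I.~van der Hoog, M.~van Kreveld, W.~Meulemans, K.~Verbeek, and J.~Wulms.
Topological stability of kinetic $k$-centers.
arXiv:1810.00794, 2018.

\bibitem{inoue}
D.~Inoue, Y.~Ito, and H.~Yoshida.
Optimal transport-based coverage control for swarm robot systems: Generalization of the Voronoi tessellation-based method.
\emph{IEEE Control Systems Letters}, 5(4):1483--1488, 2021.

\bibitem{keene}
J.~Keene, C.~Manzie, A.~Chapman, and P.~M. Dower.
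Time-varying coverage via diffeomorphic coverage control.
arXiv:2611.20489, 2026.

\bibitem{lee}
S.~G. Lee, Y.~Diaz-Mercado, and M.~Egerstedt.
Multirobot control using time-varying density functions.
\emph{IEEE Transactions on Robotics}, 31(2):489--493, 2015.

\bibitem{little}
C.~H.~C. Little.
A theorem on connected graphs in which every edge belongs to a 1-factor.
\emph{Journal of the Australian Mathematical Society}, 18:450--452, 1974.

\bibitem{lp}
L.~Lov\'asz and M.~D. Plummer.
\emph{Matching Theory}.
North-Holland, 1986.

\bibitem{mss}
Q.~M\'erigot, F.~Santambrogio, and C.~Sarrazin.
Non-asymptotic convergence bounds for Wasserstein approximation using point clouds.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2106.07911.

\bibitem{msvw}
W.~Meulemans, B.~Speckmann, K.~Verbeek, and J.~Wulms.
A framework for algorithm stability and its application to kinetic Euclidean MSTs.
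In \emph{LATIN 2018: Theoretical Informatics}. Springer, 2018.

\bibitem{ndb}
I.~Napolitano and M.~di Bernardo.
Semi-discrete optimal transport for time-varying multi-agent coverage control.
arXiv:2601.21753, 2026.

\bibitem{thurston}
W.~P. Thurston.
Conway's tiling groups.
\emph{American Mathematical Monthly}, 97(8):757--773, 1990.

\bibitem{villani}
C.~Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2008.

\end{thebibliography}

\end{document}
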